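# On the structure of quasiconvex sums of quasiconcave functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of two linear ratios can be pseudoconvex on an open set only if its coefficient vectors are linearly dependent. We show that this is an instance of a rigidity property which needs neither ratios nor derivatives. Let $k\ge 2$ continuous quasiconcave functions on an open convex subset of $\Re^n$ have a quasiconvex sum, and assume that their joint range has an interior point. However large $n$ is, they are then functions of the same $k$ linear ratios with a common denominator, except on at most $k+1$ disjoint parts of the domain cut off by hyperplanes. On each of these parts they are functions of a single quasimonotone function. The numbers $k$ and $k+1$ are best possible. Without the assumption on the range, near every point of a dense open set the sum is either quasimonotone or a function of at most $k$ such ratios. For analytic functions whose sum does not have flat level hypersurfaces, the search for the maximal domains of pseudoconvexity is thereby reduced to at most $k$ variables.

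**KeyWords** fractional programming, quasiconvexity, pseudoconvexity, Charnes-Cooper transformation.

**2020 Mathematics Subject Classification** 26B25, 90C32.

## 1 Introduction

A linear ratio is both pseudoconvex and pseudoconcave, but these properties are usually lost under addition. Problems involving sums of ratios may therefore have many local optima, and they are NP-hard even with two terms [13, 16]. This has motivated a long search for the exceptional sums which retain generalized convexity (see, for instance, [3, 4, 6, 7]).

Cambini and Martein [5] determined the maximal domains of pseudoconvexity of the sum of two linear ratios. Their classification rests on a collapse of dimension: if the sum is pseudoconvex on some open set, its coefficient vectors are dependent, and the Charnes-Cooper transformation [9] turns it into a function of two variables. The proof is a computation with the Hessian matrix of that particular function.

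One would like to know whether the collapse comes from the formula or from generalized convexity itself. The question is open to doubt already for two pseudolinear terms, since the level hyperplanes of a pseudolinear function can rotate so as to involve all the variables [17, 18]. The main general result on quasiconvex sums is the theorem of Debreu and Koopmans [12], developed further in [11] and recently in [2, 14]. It requires the terms to depend on separate groups of variables, which is not the case in fractional programming.

In this paper we consider a quasiconvex sum of $k$ arbitrary continuous quasiconcave functions of the same variables. This covers linear ratios, all continuous pseudolinear functions, and ratios of a nonnegative concave function to a positive convex function. Section 3 extends the rank condition of [5] to this setting. Section 4 contains the main result, Theorem 4.1. If $k\ge2$ and the joint range of the terms has an interior point, a single Charnes-Cooper transformation reduces all of them to $k$ variables, apart from at most $k+1$ caps on which they have common level hyperplanes. Linear ratios thus appear in the conclusion although they are absent from the assumptions. For smooth terms with independent gradients we also prove a local converse, up to increasing changes of scale.

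In Section 5 the assumption on the range is removed. The conclusion obtained there is local, on a dense open set, for continuous functions, and global for analytic ones. The examples of Section 6 show that the caps and the assumption on the range cannot be omitted from Theorem 4.1. We do not attempt a closed-form description of the reduced problem in $k$ variables.

The principal tool is a combination of the Borsuk-Ulam theorem with the equality case in the concavity of the chord lengths of a planar convex set (Brunn's principle). We also use Cellina's construction of approximate selections [8] and a classical fact on pairwise adjacent subspaces [10]. The argument of Section 5 is a nonsmooth relative of the criteria by which differential geometers recognize a family of linear spaces as a cone [1].

## 2 Statement of the problem

A function on a convex set is *quasiconvex* if its lower level sets are convex, *quasiconcave* if its upper level sets are convex, and *quasimonotone* if it has both properties. A differentiable function $\varphi$ is *pseudoconvex* if $\varphi(y)<\varphi(x)$ implies $\nabla\varphi(x)^T(y-x)<0$, and *pseudolinear* if $\varphi$ and $-\varphi$ are pseudoconvex. Pseudoconvex functions are quasiconvex.

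Let $S\subseteq\Re^n$ be nonempty, open and convex. Set
$$F=(f_1,\dots,f_k),\qquad h=f_1+\dots+f_k .$$
Until the end of Section 4 we assume, unless otherwise stated:

**(H)** *The functions $f_1,\dots,f_k$ are continuous and quasiconcave on $S$, and $h$ is quasiconvex on $S$.*

We call $f_1,\dots,f_k$ *independent* if $F(S)$ has an interior point in $\Re^k$. For continuously differentiable functions it is enough that the gradients be linearly independent at one point.

A *Charnes-Cooper map of order $r$* on an open convex set $U$ is a map
$$T(x)=\Big(\frac{w_1(x)}{w_0(x)},\dots,\frac{w_r(x)}{w_0(x)}\Big),$$
where $w_0,\dots,w_r$ are linearly independent affine functions and $w_0>0$ on $U$. It is a submersion which sends segments onto segments, and for differentiable $\psi$ we have
$$\nabla(\psi\circ T)(x)^T(y-x)=\frac{w_0(y)}{w_0(x)}\,\nabla\psi(T(x))^T\big(T(y)-T(x)\big). \tag{2.1}$$
Hence $\psi\circ T$ is quasiconvex (pseudoconvex) on $U$ if and only if $\psi$ is so on $T(U)$. Our problem is to show that (H) forces a factorization of this kind.

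It is convenient to pass to a homogeneous and symmetric form. Consider the open convex cone
$$X=\{(t,tx): t>0,\ x\in S\}\subseteq\Re^{n+1},$$
and extend $F$ and $h$ to $X$ so that they are constant along rays. Put $g_0=h$, $g_i=-f_i$ for $i\geq 1$, and $g=(g_0,\dots,g_k)$. Each $g_i$ is continuous and quasiconvex on $X$, and
$$g_0+g_1+\dots+g_k=0. \tag{2.2}$$
By (2.2), the componentwise inequality $g(y)\le g(x)$ implies $g(y)=g(x)$. Therefore the *fibre*
$$\Phi(x)=\{y\in X: g(y)=g(x)\}=\{y\in X:g(y)\le g(x)\}$$
is convex and closed in $X$. Define
$$N(x)=\{s\in\Re^{n+1}: x\pm\epsilon s\in\Phi(x)\text{ for some }\epsilon>0\},\qquad A(x)=N(x)^\perp .$$
By convexity, $N(x)$ is a linear subspace. It contains $x$, and $\Phi(x)$ contains a neighbourhood of $x$ in $N(x)$. If $g_i$ is differentiable at $x$, then $\nabla g_i(x)\in A(x)$.

The Borsuk-Ulam theorem [15] will be used in the following form. If $L$ is a Euclidean space with $\dim L>q$, and $\mu$ is a continuous map from a sphere of $L$ centred at the origin into $\Re^q$, then $\mu(s)=\mu(-s)$ for some $s$.

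## 3 A rank condition for quasiconvex sums

Given $x,y\in X$, and $s$ such that $x+s,\ y+s\in X$, set
$$m_i(s)=\min_{0\le t\le1} g_i\big((1-t)x+ty+s\big),\qquad i=0,\dots,k. \tag{3.3}$$
These functions are continuous. The next lemma shows that these $k+1$ numbers control the values of $g$ at both ends of the segment.

**Lemma 3.1** *Let $x\pm s,\ y\pm s\in X$. If $m_i(s)=m_i(-s)$ for every $i$, then $g$ is constant on $[x-s,x+s]$ and on $[y-s,y+s]$.*

*Proof* Let $c_i=m_i(s)=m_i(-s)$. For $(t,\theta)\in[0,1]\times[-1,1]$ put
$$\gamma_i(t,\theta)=g_i\big((1-t)x+ty+\theta s\big),\qquad J_i(\theta)=\int_0^1\max\{\gamma_i(t,\theta),c_i\}\,dt .$$
By (2.2) we have $\sum_iJ_i(\theta)\ge0$, with equality for $\theta=\pm1$. Writing $\Delta\varphi=\varphi(1)+\varphi(-1)-2\varphi(0)$, we obtain $\sum_i\Delta J_i\le0$.

For $u>c_i$, the convex set $\{\gamma_i<u\}$ meets both sides $\theta=\pm1$ of the rectangle. Its section at any $\theta$ is therefore a nonempty interval. The left endpoint $\alpha_{i,u}(\theta)$ is convex in $\theta$, and the right endpoint $\beta_{i,u}(\theta)$ is concave. By Fubini's theorem,
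$$J_i(\theta)=c_i+\int_{c_i}^{\infty}\big(1+\alpha_{i,u}(\theta)-\beta_{i,u}(\theta)\big)\,du .$$
Since $\Delta\alpha_{i,u}\ge0\ge\Delta\beta_{i,u}$, both quantities vanish for every $i$ and almost every $u>c_i$. For such $u$, the functions $\alpha_{i,u}$ and $\beta_{i,u}$ are affine.

Take such a $u$ with $u>\gamma_i(0,1)$, noting that $\gamma_i(0,1)\ge c_i$. By continuity, $\alpha_{i,u}$ vanishes near $\theta=1$, so it vanishes identically. Hence $\gamma_i(0,\theta)\le u$ for all $\theta$. Letting $u$ decrease to $\gamma_i(0,1)$ gives $g(x+\theta s)\le g(x+s)$, and equality follows from (2.2). The same argument with $\beta_{i,u}$ applies to $y$. □

**Theorem 3.1** *Under (H), for all $x,y\in X$ we have*
$$\dim A(x)\le k,\qquad \dim\big(A(x)+A(y)\big)\le k+1. \tag{3.4}$$

*Proof* Suppose that $\dim A(x)>k$. On a small sphere of $A(x)$, the Borsuk-Ulam theorem gives $s$ with $F(x+s)=F(x-s)$. Since fibres are convex, $s\in N(x)$, which is impossible.

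Suppose that $\dim(A(x)+A(y))>k+1$. On a small sphere of $A(x)+A(y)$ there is $s$ with $m_i(s)=m_i(-s)$ for $i=0,\dots,k$. By Lemma 3.1, $s$ belongs to $N(x)\cap N(y)=(A(x)+A(y))^\perp$, again a contradiction. □

In the original variables we obtain the following test.

**Corollary 3.1** *Assume (H). If $f_1,\dots,f_k$ are differentiable at $x,y\in S$, then the $2k$ affine functions*
$$z\mapsto\nabla f_i(x)^T(z-x),\qquad z\mapsto\nabla f_i(y)^T(z-y) \tag{3.5}$$
*span a space of dimension at most $k+1$. In particular, if the $f_i=p_i/q_i$ are nonconstant linear ratios, then $p_1,q_1,\dots,p_k,q_k$ span a space of dimension at most $k+1$.*

*Proof* The coefficient vectors of (3.5) are the gradients of the homogeneous extensions at $(1,x)$ and $(1,y)$, so (3.4) applies. For a ratio, the first function in (3.5) is a nonzero multiple of $p_i-f_i(x)q_i$. It is then enough to choose $x,y$ with $f_i(x)\ne f_i(y)$ for all $i$. □

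**Remark 3.1** For two linear ratios this gives Theorem 3.2 and Corollary 4.1 of [5].

## 4 Sum of independent functions

In this section $k\ge2$ and $f_1,\dots,f_k$ are independent. Let
$$R=\{x\in X:\dim A(x)=k\}.$$
We first show that $R$ is large.

**Lemma 4.1** *The set $R$ spans $\Re^{n+1}$. Consequently $\bigcap_{x\in R}A(x)=\{0\}$.*

*Proof* We begin with an observation. Let $Q\subseteq X$ be convex, and let the closure of $F(Q)$ contain a closed ball $B$ of radius $\rho>0$. Then there is a continuous map $\sigma:B\to Q$ such that
$$\|F(\sigma(v))-v\|<\rho/2,\qquad v\in B. \tag{4.6}$$
Indeed, cover $B$ with finitely many open balls of radius $\epsilon$ and centres $F(x_j)$, $x_j\in Q$. Take a subordinate partition of unity $(\pi_j)$ and set $\sigma=\sum_j\pi_jx_j$. By (H),
$$f_i(\sigma(v))\ge v_i-\epsilon,\qquad h(\sigma(v))\le\sum_i v_i+k\epsilon .$$
Thus $|f_i(\sigma(v))-v_i|\le2k\epsilon$, and (4.6) holds for small $\epsilon$.

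It follows that $F(Q)$ is nowhere dense when $\dim Q\le k-1$. Otherwise $\sigma$ would take the same value at two antipodal points of $\partial B$, by the Borsuk-Ulam theorem, contradicting (4.6).

If $x\in X\setminus R$, then $\Phi(x)$ contains a relatively open piece of a subspace of codimension $d\le k-1$. This piece meets a transversal $d$-simplex contained in $X$ and having rational vertices. There are countably many such simplices, so $Y=F(X\setminus R)$ is meagre. By Baire's theorem, $Y$ has empty interior.

Suppose that $R\subseteq a^\perp$ with $a\ne0$, and take a closed ball $B\subseteq F(S)$. The image of $Q=X\cap a^\perp$ contains the dense subset $B\setminus Y$ of $B$, so there is $\sigma:B\to Q$ satisfying (4.6). For small $\delta>0$, the map $\sigma+\delta a$ takes values in $X\setminus R$ and still satisfies (4.6). If $z$ is within $\rho/2$ of the centre of $B$, then
$$v\mapsto z+v-F(\sigma(v)+\delta a)$$
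maps $B$ into itself. Brouwer's theorem gives a fixed point, so $z\in Y$. Thus $Y$ contains a ball, a contradiction.

The last assertion follows from $A(x)\perp x$. □

**Lemma 4.2** *There is a subspace $W\subseteq\Re^{n+1}$ of dimension $k+1$ such that, for every $x\in X$, either $A(x)\subseteq W$ or $\dim A(x)=1$.*

*Proof* Let $\mathcal A=\{A(x):x\in R\}$. By Lemma 4.1 it has two distinct members $A_1,A_2$. By (3.4), any two distinct members meet in dimension $k-1\geq 1$. Put $W=A_1+A_2$ and $Z=A_1\cap A_2$.

If $A\in\mathcal A$ is not contained in $W$, then $A\cap W$ has dimension at most $k-1$. It therefore equals both $A\cap A_1$ and $A\cap A_2$, so that $A\cap W=Z$. By Lemma 4.1, some $A_3\in\mathcal A$ does not contain $Z$, and hence $A_3\subseteq W$. A member $A\not\subseteq W$ would now satisfy $A\cap A_3=Z\cap A_3$, whose dimension is less than $k-1$. Thus all members of $\mathcal A$ lie in $W$.

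Finally, let $x\in X$ satisfy $A(x)\not\subseteq W$. By (3.4), for every $A\in\mathcal A$ the subspace $A(x)\cap A$ has codimension at most one in $A(x)$. It must then equal $A(x)\cap W$. Hence $A(x)\cap W$ lies in every member of $\mathcal A$, so it is zero, and $\dim A(x)=1$. □

To study the second alternative, call *wall* a nonempty hyperplane section $\Pi=X\cap a^\perp$ on which $g$ has a constant value $p$. Its sides are $X^\pm=\{x\in X:\pm a^Tx>0\}$. Let $I^\pm$ be the set of indices $i$ such that $g_i<p_i$ somewhere in $X^\pm$. The convex set $\{g_i<p_i\}$ misses $\Pi$, so it lies on one side. In particular, $I^+\cap I^-=\emptyset$.

**Lemma 4.3** *For every wall, the sign of $a$ can be chosen so that $R\subseteq X^-$ and one of the following holds:*

*i) $g$ is constant on $\Pi\cup X^+$;*

*ii) $I^+=\{i\}$ for some $i$, and $I^-$ consists of all the other indices. On $\Pi\cup X^+$, the function $g_i$ is quasimonotone and each $g_j$, $j\ne i$, is a nonincreasing function of $g_i$.*

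*Proof* We claim that
$$\dim A(x)\le|I^\pm|,\qquad x\in X^\pm. \tag{4.7}$$
Since $x\in N(x)\setminus a^\perp$, the subspace $N(x)$ has a complement $L\subseteq a^\perp$, and $\dim L=\dim A(x)$. Take $y\in\Pi$ in (3.3). For small $s\in L$ and $i\notin I^\pm$ we have $m_i(s)=p_i$. If $\dim L>|I^\pm|$, we can apply the Borsuk-Ulam theorem to the remaining $m_i$. Lemma 3.1 then gives a nonzero vector in $L\cap N(x)$. This contradiction proves (4.7).

On $\Pi$ we have $\dim A(x)\le1$, so $R$ misses $\Pi$. Choose the sign so that $X^-$ meets $R$. By (4.7), $|I^-|\ge k$. Hence $|I^+|\le1$, and $X^+$ misses $R$. If $I^+=\emptyset$, then $g\ge p$ on $X^+$, and i) follows from (2.2).

Let $I^+=\{i\}$. For $j\ne i$ we have $g_j\ge p_j$ on $X^+$. By quasiconvexity, $g_j$ is nondecreasing along every segment going from $\Pi$ into $X^+$. By (2.2), $g_i$ is nonincreasing along such segments.

Take two points of $X^+$ with the same value $u$ of $g_i$. After rescaling one of them, they can be written as $x\pm s$ with $s\in a^\perp$. A sufficiently large multiple $y$ of a point of $\Pi$ satisfies $y\pm s\in\Pi$. Then $m_i(\pm s)=u$, and $m_j(\pm s)=p_j$ for $j\ne i$. Lemma 3.1 gives $g(x+s)=g(x-s)$. Moreover, at a point of $X^+$ the equality $g_i=p_i$ implies $g=p$.

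Thus $g_j=\varphi_j(g_i)$ on $\Pi\cup X^+$, and monotonicity along segments shows that $\varphi_j$ is nonincreasing. For every value $u$ taken by $g_i$ on this set, we have there
$$\{g_i\ge u\}=\bigcap_{j\ne i}\{g_j\le\varphi_j(u)\}.$$
The right-hand side is convex, so ii) holds. □

With this choice of sign we call $X^+$ the *outer side* of the wall. In case ii) we say that the wall has *type* $i$. We can now prove the main result.

**Theorem 4.1** *Let $k\ge2$. Let $f_1,\dots,f_k$ be continuous, quasiconcave and independent on an open convex set $S\subseteq\Re^n$, and let their sum $h$ be quasiconvex. Then $S$ is the disjoint union of a nonempty open convex set $S_0$ and of at most $k+1$ caps, each the intersection of $S$ with a closed half-space, such that:*

*i) there is a Charnes-Cooper map $T$ of order $k$ on $S_0$ with*
$$f_i=\psi_i\circ T\quad\text{on }S_0,\qquad i=1,\dots,k,$$
*where $\psi_1,\dots,\psi_k$ are continuous and quasiconcave on $T(S_0)\subseteq\Re^k$ and have a quasiconvex sum;*

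*ii) on each cap, one of $f_1,\dots,f_k,h$ is quasimonotone and the others are monotone functions of it. All of them are constant on the hyperplane section which bounds the cap.*

*Proof* We work in $X$, with $W$ as in Lemma 4.2. Call $x$ *exceptional* if $A(x)\not\subseteq W$.

• *The exceptional points form disjoint walls.*

Let $x$ be exceptional, so that $A(x)$ is spanned by some $a\notin W$. The convex set $\Phi(x)$ contains a neighbourhood of $x$ in $a^\perp$, but not in $\Re^{n+1}$. It therefore lies in a closed half-space bounded by $a^\perp$. For $y\in\Phi(x)\cap a^\perp$ this gives $N(y)\subseteq a^\perp$, that is, $a\in A(y)$. Hence $y$ is exceptional, and $N(y)=a^\perp$ by Lemma 4.2.

It follows that $\Phi(x)\cap a^\perp$ is both open and closed in $X\cap a^\perp$. Thus $X\cap a^\perp$ is a wall consisting of exceptional points. Distinct exceptional walls are disjoint, because the one through $y$ is $X\cap N(y)$.

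• *Construction of the caps.*

For two disjoint walls, one of the four intersections of their sides is empty. The two inner sides both contain $R$, so the outer sides are nested or disjoint.

Suppose that both walls have type $i$. Each outer side contains a nonempty strict lower level set of $g_i$, so the outer sides meet and are nested.

Suppose that the types are $i\ne j$. The function $g_j$ has a nonempty strict lower level set in the inner side of the first wall, and another in the outer side of the second. These level sets meet, so the second outer side is not contained in the first. By symmetry, the outer sides are disjoint.

Let $O_i$ be the union of the outer sides of the exceptional walls of type $i$, and discard the empty $O_i$. The remaining ones are pairwise disjoint open convex cones. Each $X\setminus O_i$ is a convex cone containing $R$. By separation,
$$O_i=\{x\in X:b_i^Tx>0\}$$
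for some unit vector $b_i$, and $X\cap b_i^\perp\ne\emptyset$.

Exhaust $O_i$ by a nondecreasing sequence of outer sides, with unit normals $a_\nu$. Any limit point of $(a_\nu)$ is nonnegative on $O_i$ and nonpositive on $X\setminus O_i$, so $a_\nu\to b_i$. By continuity, $X\cap b_i^\perp$ is a wall, and its outer side is $O_i$.

Lemma 4.3 now gives ii) on $E_i=\{x\in X:b_i^Tx\ge0\}$, and shows that $b_i^Tz<0$ for $z\in R$. The sets $E_i$ are disjoint: if $x\in E_i\cap E_j$ and $z\in R$, then $x+\epsilon(x-z)\in O_i\cap O_j$ for small $\epsilon>0$. Finally, $X_0=X\setminus\bigcup_iE_i$ is an open convex cone containing $R$.

• *Factorization on $X_0$.*

Put $C=W^\perp$, and let $x,y\in X_0$ with $y-x\in C$. We show that $g(x)=g(y)$. This is clear if $[x,y]$ lies in a wall, so assume that it does not.

An exceptional wall of type $i$ is contained in $E_i$. An exceptional wall meeting $[x,y]$ therefore falls under case i) of Lemma 4.3, and its outer side contains no exceptional point. Consequently, each exceptional point of the segment is the first or the last one, and there are at most two. At every other point $z$ of the segment we have $C\subseteq N(z)$, so $g$ is locally constant along the segment. By continuity, $g(x)=g(y)$.

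If some $c$ belonged to $C\cap X_0$, then for every $x\in X_0$ we would have
$$g(x)=g(x+tc)=g(x/t+c)\to g(c)\qquad(t\to+\infty).$$
Thus $g$ would be constant on $X_0$, contradicting $R\subseteq X_0$. Hence $C$ misses $X_0$, and some $w_0\in W$ is positive on $X_0$.

Complete $w_0$ to a basis $w_0,\dots,w_k$ of $W$, and let $T$ be the corresponding Charnes-Cooper map. If $T(x)=T(y)$, then $x/(w_0^Tx)-y/(w_0^Ty)\in C$, so $g(x)=g(y)$. This defines the functions $\psi_i$. They are continuous because $T$ is open, and their other properties follow from Section 2. Restricting to $\{1\}\times S$ ends the proof. □

In particular, if $F$ is constant on no hyperplane section of $S$, then $S_0=S$. The next result shows that, locally and for smooth functions with independent gradients, there is no further restriction on the level sets.

**Corollary 4.1** *Let $k\ge2$, and let $f_1,\dots,f_k$ be quasiconcave and twice continuously differentiable near $x^0$, with linearly independent gradients at $x^0$. No assumption is made on their sum. The following conditions are equivalent:*

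*i) $\sum_i\varphi_i(f_i)$ is quasiconvex near $x^0$ for some continuous strictly increasing functions $\varphi_i$;*

*ii) near $x^0$, $F$ factors through a Charnes-Cooper map of order $k$;*

*iii) for every sufficiently large $\lambda$, $\sum_i\exp\big(\lambda(f_i-f_i(x^0))\big)$ is pseudoconvex near $x^0$.*

*Proof* Assume i), and apply Theorem 4.1 to the functions $\varphi_i(f_i)$ on a small ball where the $\nabla f_i$ are linearly independent. Since $F$ is constant on no hyperplane section of the ball, ii) follows.

Assume ii), and write $f_i-f_i(x^0)=\psi_i\circ T$. The functions $\psi_i$ are twice continuously differentiable, and their gradients at $T(x^0)$ form a basis of $\Re^k$. At that point the Hessian matrix of $\sum_ie^{\lambda\psi_i}$ is
$$\lambda^2\sum_i\nabla\psi_i\nabla\psi_i^T+\lambda\sum_i\nabla^2\psi_i ,$$
which is positive definite for large $\lambda$. Then (2.1) gives iii). Clearly iii) implies i). □

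**Remark 4.1** Changing signs gives the same results for a quasiconcave sum of quasiconvex functions. Taking logarithms gives them for a quasiconvex product of positive quasiconcave functions.

## 5 The general case and the maximal domains of pseudoconvexity

We now drop independence and return to the variables $x\in S$. The sum may also be replaced by any *strictly increasing* function $\Theta$, meaning that $v\le v'$ and $v\ne v'$ imply $\Theta(v)<\Theta(v')$.

**Theorem 5.1** *Let $f_1,\dots,f_k$ be continuous and quasiconcave on $S$. Let $\Theta$ be strictly increasing on $F(S)$, and let $h=\Theta\circ F$ be continuous and quasiconvex. Then every nonempty open subset of $S$ contains an open ball on which $h$ either is quasimonotone or factors through a Charnes-Cooper map of order at most $k$.*

*Proof* Put again $g_0=h$ and $g_i=-f_i$. It remains true that $g(y)\ge g(x)$ implies $g(y)=g(x)$.

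Inside the given open set, choose a ball $U$ on which each $g_i$ is either constant or constant on no nonempty open subset. If $g_0$ is constant there is nothing to prove. Otherwise discard the constant functions. The minimum points on $U$ of the remaining ones form nowhere dense sets, so a smaller ball $U'$ avoids them.

• *Normal vectors.*

For $x\in U'$, the set $D=\{y\in U:g_i(y)<g_i(x)\}$ is nonempty, open and convex. It is dense in the convex set $\{y\in U:g_i(y)\le g_i(x)\}$, since $g_i$ is constant on no open subset. Let $\nu_i(x)$ be the nonempty set of unit vectors $a$ such that $a^T(y-x)\le0$ on $D$. For $a\in\nu_i(x)$ and $y\in U$ we have
$$g_i(y)\le g_i(x)\Rightarrow a^T(y-x)\le0,\qquad a^T(y-x)\ge0\Rightarrow g_i(y)\ge g_i(x). \tag{5.8}$$
By continuity of $g_i$, the map $\nu_i$ has a closed graph.

Suppose that $\nu_i(x)$ contains two vectors $a\ne b$. Then $a^Tu\ge1/l$ and $b^Tu\le-1/l$ for some rational vector $u$ and some positive integer $l$. By (5.8), $x$ is the unique minimum point of $g_i$ on the line through $x$ with direction $u$. For fixed $u$ and $l$, such points form a relatively closed set meeting each of these lines at most once. By Fubini's theorem, the set $\Omega$ where every $\nu_i$ is a singleton has full measure in $U'$.

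Call *frame at $x$* any limit $(a_i)$ of the families of normals at points of $\Omega$ tending to $x$. Every point of $U'$ has a frame, and $a_i\in\nu_i(x)$. Frames at points close to a point of $\Omega$ are close to its unique frame.

Choose $x^0\in\Omega$ whose frame has the largest number of linearly independent subfamilies. On a small ball $U''\subseteq U'$ around $x^0$, all frames then have the same independent subfamilies. Indeed, independence persists under small perturbations, maximality excludes new independent subfamilies on $\Omega$, and dependence passes to limits.

• *Affine fibres.*

Let $(a_i)$ be a frame at $x\in U''$, and suppose that $a_i^Tu\ge0$ for all $i$. By (5.8), $g(x+\epsilon u)\ge g(x)$ for small $\epsilon>0$. Equality must hold, and (5.8) gives $a_i^Tu=0$ for all $i$. By Stiemke's theorem of the alternative, $\sum_i\lambda_ia_i=0$ with all $\lambda_i>0$.

Let $I$ be a minimal set of indices containing $0$ such that the spans of $(a_i)_{i\in I}$ and $(a_i)_{i\notin I}$ meet only at the origin. The same $I$ serves for all frames in $U''$. We have $\sum_{i\in I}\lambda_ia_i=0$, so the rank $r$ of $(a_i)_{i\in I}$ satisfies $1\le r\le k$. By minimality, this family cannot be split into two nonempty parts whose spans meet only at the origin.

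Write $g_I=(g_i)_{i\in I}$. For $x,y\in U''$, the positive relation and (5.8) give
$$g_I(y)\le g_I(x)\ \Rightarrow\ a_i^T(y-x)=0\ \ (i\in I)\ \Rightarrow\ g_I(y)\ge g_I(x).$$
The same implications hold with $x$ and $y$ exchanged, using a frame at $y$. Hence the fibre of $g_I$ through $x$ in $U''$ is exactly the affine section $\{y\in U'':a_i^T(y-x)=0,\ i\in I\}$.

If $r=1$, then $h$ is constant on each of these hyperplane sections. By (5.8), it increases strictly in the direction of its normal at $x^0$. Near $x^0$ its upper level sets are therefore cut out by half-spaces, and $h$ is quasimonotone.

• *The case $r\ge2$.*

Use orthogonal coordinates $(z,t)\in\Re^r\times\Re^{n-r}$ in which the fibre through $x^0$ is $z=0$. By Fubini's theorem, the origin can be chosen arbitrarily near $x^0$ so that $(\xi,0)\in\Omega$ for almost every $\xi$ in a small cube. For some $\rho>0$, the fibre through $(\xi,0)$ contains the graph
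$$z=\xi+M(\xi)t,\qquad\|t\|\le\rho .$$
Let $\alpha_i(\xi)$ be the $z$-component of $a_i$ in a frame at $(\xi,0)$.

Let $i\in I$ and $g_i(\xi',0)\le g_i(\xi,0)$. Applying (5.8) along the fibre through $(\xi',0)$, we get
$$\alpha_i(\xi)^T\big(\xi'-\xi+(M(\xi')-M(\xi))t\big)\le0,\qquad\|t\|\le\rho .$$
Thus, for all $\xi,\xi'$ and all $i\in I$,
$$\rho\,\big\|\alpha^T(M(\xi')-M(\xi))\big\|\le|\alpha^T(\xi'-\xi)|\quad\text{for some }\alpha\in\{\alpha_i(\xi),\alpha_i(\xi')\}. \tag{5.9}$$
If $U''$ is small, these vectors are close to a fixed spanning family of $\Re^r$. Hence $M$ is Lipschitz.

By Rademacher's theorem, for almost every $\xi$ the map $M$ is differentiable at $\xi$ and $(\xi,0)\in\Omega$. At such a point, (5.9) shows that the Jacobian matrix $J$ of any column of $M$ satisfies
$$\rho\,|\alpha_i(\xi)^TJu|\le|\alpha_i(\xi)^Tu|,\qquad u\in\Re^r,\ i\in I.$$
Each $\alpha_i(\xi)$ is therefore an eigenvector of $J^T$. These vectors span $\Re^r$ and satisfy the same linear relations as $(a_i)_{i\in I}$. Since the family cannot be split, the eigenvalues coincide, and $J$ is a multiple of the identity.

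It follows that the $j$-th entry of the column depends only on $\xi_j$, and that the derivatives of these entries agree almost everywhere. Since $r\ge2$, their common value is constant. Hence $M(\xi)t=(\mu^Tt)\xi+Pt$ for a fixed vector $\mu$ and a fixed matrix $P$. Solving the equation of the fibre for $\xi$, we find near the origin
$$h(z,t)=h\Big(\frac{z-Pt}{1+\mu^Tt},\,0\Big).$$
This is the required factorization. □

For analytic functions, and in particular for rational ones, a single open domain of pseudoconvexity determines the global form of the sum.

**Corollary 5.1** *Let $f_1,\dots,f_k$ be real analytic on an open convex set $H$, let $h$ be their sum, and let (H) hold on some nonempty open convex subset of $H$. Then at least one of the following holds:*

*i) $h$ is pseudolinear on every open convex subset of $H$ without critical points;*

*ii) $h=\psi\circ T$ on $H$, where $T$ is a Charnes-Cooper map of order at most $k$. The maximal open convex domains of pseudoconvexity of $h$ in $H$ are the inverse images under $T$ of those of $\psi$ in $T(H)$.*

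*Proof* Take a ball given by Theorem 5.1. Suppose that $h$ is quasimonotone on it, and put $Q=\|\nabla h\|^2I_n-\nabla h\nabla h^T$. The second order necessary conditions for quasiconvexity and quasiconcavity give $Q\,\nabla^2h\,Q=0$ on the ball, hence on $H$ by analyticity. A twice continuously differentiable function without critical points is pseudoconvex on an open convex set if its Hessian matrix is positive semidefinite orthogonally to the gradient (see [5, Section 3]). Applying this to $h$ and $-h$ gives i).

Otherwise, the homogeneous extension of $h$ has zero derivative along a subspace $C$ of codimension at most $k+1$ on an open set. By analyticity this holds on the whole cone over $H$. Since $h$ is not constant, the last two paragraphs of the proof of Theorem 4.1 produce $T$. By (2.1), $h$ is pseudoconvex on an open convex set if and only if $\psi$ is pseudoconvex on its image, and ii) follows. □

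## 6 Examples

The first example shows that both numbers in Theorem 4.1 are attained.

**Example 6.1** Let $k\geq2$. Use the variables $x_1,\dots,x_k,y_0,\dots,y_k$, put $x_0=1-x_1-\dots-x_k$, and let
$$S=\{x_i+x_j>0\ \ (i\ne j),\quad 1<y_i<2\}.$$
At most one $x_i$ is nonpositive at any point of $S$. On the set $S_*$ where all $x_i$ are positive, define
$$p_j=\frac{1/x_j}{1/x_0+\dots+1/x_k},\qquad j=0,\dots,k .$$
Where $x_i\le0$, define $p_i=1-x_i/y_i$, and $p_j=x_i/(ky_i)$ for $j\ne i$. These functions are continuous and their sum is $1$. The set $\{p_j\ge u\}$ is given in $S$ by

- $x_j\le(1-u)y_j$, if $u\ge1$;
- $x_i>0$ for $i\ne j$, and $x_j\le\frac{1-u}{u}\big(\sum_{i\ne j}1/x_i\big)^{-1}$, if $0<u<1$;
- $x_i\ge kuy_i$ for $i\ne j$, if $u\le0$.

All these sets are convex, because the harmonic mean is concave. Thus $f_i=p_i$ ($i\geq1$) and $h=1-p_0$ satisfy (H).

On $S_*$ the map $F$ has rank $k$, and its fibres are the sets where $x$ is constant. Hence the order of $T$ cannot be lowered, $S_0$ must contain $S_*$, and $T$ cannot depend on $y$. Since $F$ depends on $y_i$ wherever $x_i<0$, we get $S_0=S_*$. All $k+1$ caps are therefore needed.

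On a cap, the sum may depend on all the variables, even with two quasimonotone terms.

**Example 6.2** Let $n\geq3$ and $S=(-\frac16,\frac16)\times(0,1)^{n-1}$. Let $\tau(x)$ be the solution in $(-\frac14,\frac14)$ of
$$\tau+x_2\tau^2+\dots+x_n\tau^n=x_1 .$$
The left-hand side is strictly increasing in $\tau$ on this interval, so the lower and upper level sets of $\tau$ are cut out by half-spaces. Define
$$(f_1,f_2)=(x_1,\ x_1/x_2)\ \text{ if }x_1\ge0,\qquad (f_1,f_2)=(\tau,\tau)\ \text{ if }x_1\le0 .$$
These functions are continuous, quasimonotone and independent. Their sum is quasiconvex: $\{h\le u\}$ is given by $x_1\le ux_2/(1+x_2)$ for $u\ge0$, and by $\tau\le u/2$ for $u<0$.

The affine functions $x_1-u-x_2u^2-\dots-x_nu^n$ defining the level hyperplanes in the cap span a space of dimension $n+1$. By (2.1), $h$ factors on $S$ through no Charnes-Cooper map of order less than $n$. Note that the cap is attached along $x_1=0$, which bounds the maximal domain of pseudoconvexity of $x_1+x_1/x_2$ found in [5, Theorem 3.3 iv)].

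The last two examples show why Theorem 5.1 is only local: Theorem 4.1 needs both independence and additivity.

**Example 6.3** Let $S=\{(u,v)\in\Re^2\times\Re^4:u_1+u_2<0,\ v>0\}$ and $u_i^+=\max\{u_i,0\}$. The function
$$h=\frac{u_1^+}{v_1}+\frac{u_1^+}{v_2}+\frac{u_2^+}{v_3}+\frac{u_2^+}{v_4}$$
is a sum of four quasimonotone terms. It is quasiconvex, since on $S$ it is the maximum of the quasiconvex functions $u_1^+(1/v_1+1/v_2)$ and $u_2^+(1/v_3+1/v_4)$.

The map $F$ has rank two on $\{u_1>0\}$ and on $\{u_2>0\}$, so neither set can meet a cap. As $x$ ranges over these two sets, the functions (3.5) span a space of dimension six. A Charnes-Cooper map of order four allows only five. Thus the conclusion of Theorem 4.1 fails without independence.

**Example 6.4** On $S=\Re\times(0,1)^2$ let $f_1=x_1$. Let $f_2=x_1/(1+x_2)$ for $x_1\ge0$, and $f_2=x_1/(1+x_3)$ for $x_1\le0$. These functions are continuous, quasimonotone and independent.

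The function $\Theta(v)=v_1v_2/(v_1+v_2)$, with $\Theta(0)=0$, is strictly increasing on $F(S)$. The composition $\Theta\circ F$ equals $x_1/(2+x_2)$ for $x_1\geq0$ and $x_1/(2+x_3)$ for $x_1\le0$, so it is quasimonotone. Nevertheless, $F$ has rank two on both sides of $x_1=0$, and at two points on opposite sides the functions (3.5) span a space of dimension four. Theorems 3.1 and 4.1 therefore do not extend from the sum to an arbitrary strictly increasing $\Theta$.
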